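\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Optimal Imitation from the Successes of Unknown Users via\\ Luck-Corrected State-Occupancy Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose \textbf{LU}ck-\textbf{C}orrected \textbf{I}mitation by \textbf{D}istribution matching (LUCID), an algorithm that learns a task from examples of successful outcomes alone. Such examples contain no actions and over-represent good luck. When the users who produced them are unknown, they do not even identify the reward. We show that they nevertheless suffice to match those users. From $N$ examples, LUCID succeeds in expectation at least as often as the average contributor of an example, up to $8D/N$. Here $D$ is the dimension of the reward model or, for arbitrary rewards, at most the rank of the dynamics. The bound is free of the horizon and of the rarity of success, and it extends with the best possible factor to users with other embodiments. The rate is minimax optimal and is the \emph{square} of the optimal rate for unfiltered observations. The same algorithm is optimal for every degree of filtering in between. For arbitrary rewards, its limiting objective is the only rule that never does worse than the user, whereas the objectives of SMODICE and of robust example-based control can lose an unbounded factor. We also give tight rates for finite reward classes and a guarantee for dynamics learned from offline data.
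\end{abstract}

\section{Introduction}

Imitation learning (IL) becomes more useful as it asks less of the demonstrator. Among the cheapest forms of supervision is a set of \emph{success examples}: states in which somebody has solved the task \citep{fu2018,eysenbach2021}. However, these data are selected by their outcome. A state may be common among the examples because it reliably solves the task, or only because users often go there. Writing $q$ for the distribution of the examples and $p$ for the states that users visit, Bayes' rule gives the reward as $r\propto q/p$, and $p$ is not observed.

Prior work deals with this ambiguity in three ways. \citet{eysenbach2021} either assume that $p$ is the state distribution of the agent's own logged data, or take the worst case over all $p$, which leads to minimizing a Hellinger distance. \citet{ma2022} regard $q$ as the occupancy of a ``teleporting'' expert. Their algorithm SMODICE then treats examples, observations and mismatched experts alike, starting from the objective $\min_\pi\KL(d^\pi\|q)$. None of these approaches guarantees that the learned policy succeeds about as often as an unknown user does, and below we show that each can fail to do so by an arbitrary factor. This leaves a basic question open: \emph{what performance can success examples guarantee, and how many are needed?}

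We answer this question with \textbf{LU}ck-\textbf{C}orrected \textbf{I}mitation by \textbf{D}istribution matching (LUCID). It keeps the state-occupancy view of \citet{ma2022}, but first reweights the examples so that they describe something the imitator can achieve. Suppose that an unknown population of users acts in the imitator's environment, that user $u$ succeeds with probability $J_u$, and that we see only $N$ successful outcomes. Let $U$ be the user behind a random example. Then the success probability $J(\hat\pi)$ of the learned policy satisfies
\begin{equation}\label{eq:intro}
\BE\, J(\hat\pi)\ \ge\ \BE[J_U]-\frac{8D}{N}.
\end{equation}
Skilled users contribute more examples, so the benchmark $\BE[J_U]$ exceeds the population's mean success rate by its variance divided by its mean. In other words, LUCID keeps the part of the survivorship bias that is due to skill and is not misled by the part that is due to luck. It does so without seeing an action, a failure or a user's identity.

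The rate in \eqref{eq:intro} is faster than one might expect. A $D$-dimensional distribution can generally be estimated only to accuracy $\sqrt{D/N}$, and we show that imitation from unfiltered state samples does incur this error. Thus discarding the failures reduces the sample complexity from $\Theta(D/\varepsilon^2)$ to $\Theta(D/\varepsilon)$.

Our contributions are: (i) a characterization of the only matching objective that is safe for every user and reward (Theorem~\ref{thm:unique}); (ii) the guarantee \eqref{eq:intro}, extended to users with arbitrary unknown embodiments (Theorem~\ref{thm:main}); (iii) extensions to partly filtered observations, nonlinear reward classes and offline data (Theorems~\ref{thm:filter}--\ref{thm:offline}); and (iv) lower bounds showing that the benchmark and the rates in $N$ cannot be improved (Theorem~\ref{thm:lower}).

\para{Pedagogical example.} Consider a one-step task whose outcome is the final state. The action \emph{throw} reaches a goal ($r=1$) with probability $\epsilon^2$ and a pit ($r=0$) otherwise. The action \emph{stay} reaches a state where the task is solved with probability $r=\epsilon^3$. Half of the users throw and half stay, so they succeed with probability at least $\epsilon^2/2$. The examples put mass $1/(1+\epsilon)$ on the goal and the rest on the stay state.

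Since no example lies in the pit, minimizing $\KL(d^\pi\|q)$ never throws and achieves $\epsilon^3$. The Hellinger minimizer throws with probability $\epsilon/(1+\epsilon)$ and achieves at most $2\epsilon^3$. Replacing $p$ by logged data in $r\propto q/p$ achieves $\epsilon^3$ whenever the logs stay with frequency below $\epsilon/(1+\epsilon)$. In contrast, LUCID throws with probability $1/(1+\epsilon)$ and achieves $\epsilon^2(1+\epsilon^2)/(1+\epsilon)$, which is exactly $\BE[J_U]$.

\section{Preliminaries}

\para{Markov decision processes.} The imitator acts in an MDP with finite state and action spaces, transitions $T$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. The dynamics are known, except in Section~\ref{sec:offline}. A policy $\pi$ has occupancy $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. A known map $\phi$ sends each state to a task-relevant \emph{outcome} in a finite set $\mc X$, and $d^\pi\in\Delta(\mc X)$ also denotes the induced outcome distribution. The set $K=\{d^\pi\}$ is compact and convex \citep{puterman1994}. For $g:\mc X\to\mathbb R$, let
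\[
v(g)=\max_{d\in K}\ip dg
\]
be the optimal value of the reward $g$. As in \citet{ma2022}, we assume that everything is reachable.

\begin{assumption}\label{as:reach}
Some $d\in K$ has full support.
\end{assumption}

Theorems~\ref{thm:unique}--\ref{thm:finite} hold for any compact convex $K\subseteq\Delta(\mc X)$ with this property. Hence outcomes may also be the final states or the whole trajectories of an episodic task.

\para{Reward models.} Outcome $x$ solves the task with unknown probability $r(x)\in[0,1]$, and $J(\pi)=\ip{d^\pi}{r}$.

\begin{assumption}\label{as:cone}
The reward $r$ lies in a known closed convex cone $\mc G\subseteq\mathbb R_+^{\mc X}$ that contains the constant $1$.
\end{assumption}

For instance, $\mc G$ may consist of the nonnegative linear functions of some features. The choice $\mc G=\mathbb R_+^{\mc X}$ assumes nothing about $r$.

\begin{definition}[Dimension]
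Let $D=\dim\mc G$, the dimension of the span of $\mc G$. If $\mc G=\mathbb R_+^{\mc X}$, we may instead take $D=\max\{1,\dim K\}$, where $\dim K$ is the affine dimension.
\end{definition}

By the Bellman flow equation, $\dim K$ is at most the rank of the matrix $T(s'\mid s,a)$. It is also less than $|\mc X|$.

\para{Success examples.} Each user $u$ has an arbitrary outcome distribution $p_u\in\Delta(\mc X)$ and success rate $J_u=\ip{p_u}{r}$. A user is drawn from an unknown population and makes one attempt, and the outcome is kept only if it succeeds. This is repeated until there are $N$ examples $X_1,\dots,X_N$. We call the hidden user $U$ behind an example $X$ its \emph{contributor}. Thus
\begin{equation}\label{eq:model}
\Pr(X=x\mid U=u)=p_u(x)r(x)/J_u,
\end{equation}
and the law of $U$ is the population law reweighted by $J_u$. Users with $J_u=0$ never contribute and are ignored.

We do not assume $p_u\in K$. A user with a different body may be able to do things that the imitator cannot, which we measure as follows.

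\begin{definition}[Transferable skill]\label{def:skill}
The \emph{advantage} and the \emph{transferable skill} of user $u$ are
\[
\kappa_u=\sup\Big\{\textstyle\sum_{x:\,r(x)>0}p_u(x)g(x)\ :\ g\in\mc G,\ v(g)\le1\Big\},
\qquad Y_u=J_u/\kappa_u .
\]
\end{definition}

If the user has the imitator's dynamics, then $\kappa_u\le1$ and $Y_u\ge J_u$. More generally, $\kappa_u\le\kappa$ whenever some policy satisfies $d^\pi\ge p_u/\kappa$ on $\{r>0\}$. Taking $g=r/v(r)$ shows that $Y_u\le\max_\pi J(\pi)\le1$. These quantities appear only in the analysis.

\section{The LUCID Algorithm}

We first determine which matching objective can be safe (Section~\ref{sec:objective}). We then describe the two steps of LUCID (Sections~\ref{sec:luck}--\ref{sec:policy}) and state its guarantee (Section~\ref{sec:guarantee}). All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Only Safe Matching Objective}\label{sec:objective}

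Suppose for now that the example distribution $q$ is known exactly. Say that $(p,r)\in K\times[0,1]^{\mc X}$ \emph{explains} $q$ if $\ip pr>0$ and $q=pr/\ip pr$.

\begin{theorem}\label{thm:unique}
Given Assumption~\ref{as:reach}, an occupancy $d\in K$ satisfies $\ip dr\ge\ip pr$ for every $(p,r)$ that explains $q$ if and only if $d$ minimizes $\KL(q\|d)$ over $K$.
\end{theorem}

The ``if'' direction is the expectation-maximization inequality of \citet{dayan1997}, applied to occupancies. The converse shows that reducing example-based RL to occupancy matching is unavoidable, and that the divergence is not a free choice. Its arguments must be in the order opposite to that of SMODICE.

The theorem says nothing about finite samples, and the fitted occupancy of a finite sample can have $\KL(q\|d)=\infty$. It also makes no use of a reward model. We address both points through the dual problem.

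\subsection{Luck Estimation}\label{sec:luck}

The first step fits the reward under which the examples look luckiest, in comparison with what any policy earns on average:
\begin{equation}\label{eq:luck}
\hat g\in\operatorname*{arg\,max}_{g\in\mc G_1}\ \sum_{i=1}^N\log g(X_i),
\qquad \mc G_1=\{g\in\mc G: v(g)\le1\}.
\end{equation}
By linear programming duality, $v(g)\le1$ holds exactly when some value function $V$ satisfies
\[
(1-\gamma)\BE_{\mu_0}[V]\le1,\qquad
g(\phi(s))+\gamma\textstyle\sum_{s'}T(s'\mid s,a)V(s')\le V(s)\quad\text{for all }s,a .
\]
Hence \eqref{eq:luck} is a single convex program in $(g,V)$. The function $\hat g$ is not an estimate of $r$, which is not identifiable.

\subsection{Policy Extraction}\label{sec:policy}

The second step gives example $i$ the weight $1/\hat g(X_i)$, so that lucky examples count less. It then finds an occupancy $\hat d\in K$ that is at least as good as the reweighted examples under every reward in the model:
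\begin{equation}\label{eq:cert}
\ip{\hat d}{g}\ \ge\ \frac1N\sum_{i=1}^N\frac{g(X_i)}{\hat g(X_i)}\qquad\text{for all }g\in\mc G .
\end{equation}
Such an occupancy always exists. When $\mc G=\mathbb R_+^{\mc X}$, the solutions are exactly the maximizers of $\sum_i\log d(X_i)$, in agreement with Theorem~\ref{thm:unique} (Lemma~\ref{lem:defined}). Algorithm~\ref{alg} summarizes the method. It has no tuning parameter, and ties may be broken by any fixed rule.

\begin{algorithm}[h]
\caption{LUCID}\label{alg}
\begin{algorithmic}[1]
\STATE \texttt{// Luck Estimation}
\STATE Solve \eqref{eq:luck} for $\hat g$.
\STATE \texttt{// Policy Extraction}
\STATE Find a feasible occupancy $\hat d(s,a)$ whose outcome distribution satisfies \eqref{eq:cert}.
\STATE Return $\hat\pi(a\mid s)\propto\hat d(s,a)$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
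Given Assumptions~\ref{as:reach} and~\ref{as:cone}, for every population of users,
\begin{equation}\label{eq:main}
\BE\,J(\hat\pi)\ \ge\ \BE[Y_U]-\frac{8D}{N}\,\sup_uY_u .
\end{equation}
Furthermore, take $D=\dim\mc G$ and condition on the contributors $u_1,\dots,u_N$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
J(\hat\pi)\ \ge\ \frac1N\sum_{i=1}^NY_{u_i}-\frac{D\log(e+eN/D)+\log(1/\delta)}{N}.
\end{equation}
\end{theorem}

For users with the imitator's dynamics, \eqref{eq:main} implies \eqref{eq:intro}. For a single such user it gives $\BE J(\hat\pi)\ge(1-8D/N)J_u$, which remains informative however rare success is. A mismatched user is matched up to the factor $\kappa_u$, although LUCID knows neither this factor nor the user's dynamics.

Since the algorithm sees only the examples, \eqref{eq:main} holds for \emph{every} population that would generate them under $r$. In particular, we may view a single randomized user as a population of deterministic ones. If their success rates differ, LUCID strictly outperforms that user for large $N$.

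\para{Intuition.} Selection multiplies $p_u$ by $r$, so dividing by $r$ undoes it. By \eqref{eq:model} and Definition~\ref{def:skill},
\begin{equation}\label{eq:key}
\BE\Big[\,Y_u^2\,\frac{g(X)}{r(X)}\ \Big|\ U=u\Big]\le Y_u\,v(g)\qquad\text{for all }g\in\mc G .
\end{equation}
Meanwhile, \eqref{eq:cert} bounds $J(\hat\pi)$ from below by an average of the \emph{reciprocal} ratio $r/\hat g$. The inequality $r/g+Y^2g/r\ge2Y$ joins the two. The remaining difficulty is that $\hat g$ depends on the examples. We show that deleting $X_i$ lowers $\hat g(X_i)$ by a fraction $\delta_i$, with $\sum_i\delta_i\le4D$ for every sample (Lemma~\ref{lem:loo}). No empirical mean needs to concentrate, so there is no $N^{-1/2}$ term and the ratios need not be bounded.

\section{Observations, Nonlinear Rewards, and Offline Data}

\subsection{From Examples to Observations}

Suppose that failed attempts are also kept, without a label, with probability $1-b$. Then $b=1$ gives success examples, $b=0$ gives independent observations from the users' occupancies, and intermediate values model imperfect curation. We continue to write $U$ for the user behind a kept outcome.

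\begin{theorem}\label{thm:filter}
Given Assumptions~\ref{as:reach} and~\ref{as:cone}, suppose $p_u\in K$ for all $u$. For every $b\in[0,1]$, Algorithm~\ref{alg} satisfies
\[
\BE\,J(\hat\pi)\ \ge\ \BE[J_U]-8\min\Big\{\sqrt{\frac DN},\ \frac{D}{bN}\Big\}.
\]
\end{theorem}

The algorithm is not told $b$. Even weak filtering improves the rate once $b$ exceeds $\sqrt{D/N}$.

\subsection{Nonlinear Reward Classes}

Let $\mc R$ be a set of $M\ge2$ functions $\mc X\to[0,1]$, such as a cover of a neural network class. Let $\mc G$ be the cone generated by $\mc R\cup\{1\}$. Its dimension can be of order $M$, but two variants of LUCID depend only on $\log M$.

\para{Geometric-mean rule.} Let $c(f)=\prod_if(X_i)^{1/N}$. Return a $d\in K$ that maximizes $\min\{\ip df/c(f): f\in\mc R,\ c(f)>0\}$.

\para{Multiplicative-weights rule.} Start from uniform weights on $\mc R$. In round $i=1,\dots,N$, let $g_i$ be the weighted average of $\mc R$, and let $d_i\in K$ be optimal for the reward $g_i$. Multiply the weight of each $f$ by $e^{\eta G_i(f)}$, where $\eta=\sqrt{8\log M/(9N)}$ and
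\[
G_i(f)=\min\Big\{2,\ v(g_i)\frac{f(X_i)}{g_i(X_i)}\Big\}-\ip{d_i}{f}.
\]
Return the policy with occupancy $\frac1N\sum_id_i$. This takes $N$ calls to an RL solver.

\begin{theorem}\label{thm:finite}
Given Assumption~\ref{as:reach}, suppose that $r\le r'\le r+\varepsilon$ for some $r'\in\mc R$.
\begin{enumerate}
\item[(a)] For a single user $u$, the geometric-mean rule satisfies $\BE J(\hat\pi)\ge\big(1-\frac{\log M}{N}\big)Y_u-\varepsilon$.
\item[(b)] For any population, the multiplicative-weights rule satisfies $\BE J(\hat\pi)\ge\BE[Y_U]-3\sqrt{\frac{\log M}{N}}-\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{Offline Data}\label{sec:offline}

Now let $T$ be unknown. We are given $\mu_0$ and $n$ independent transitions $(s,a,s')$ with $(s,a)\sim d^O$, independent of the examples. The distribution $d^O$ is unknown and need not be that of the users. We replace $K$ by a confidence set built from standard minimax weight estimates \citep{uehara2020,jiang2020}.

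Fix finite classes $\Pi$ of stationary policies, $\mc W$ of weights with values in $[0,C]$, and $\mc Q$ of functions with values in $[0,\frac1{1-\gamma}]$. Call $\pi\in\Pi$ \emph{covered} if $d^\pi(s,a)=w(s,a)d^O(s,a)$ for some $w\in\mc W$. Let $K_{\rm cov}$ be the convex hull of the outcome distributions of covered policies.

\begin{assumption}\label{as:offline}
Some policy is covered, and $\mc Q$ contains the action-value function $Q^\pi$ of the reward $r\circ\phi$ for every $\pi\in\Pi$.
\end{assumption}

Take $D=\dim\mc G$, write $\hat\BE$ for the average over the transitions, and define
\begin{align*}
\hat L(w,\pi,Q)&=(1-\gamma)\BE_{s\sim\mu_0}[Q(s,\pi)]+\hat\BE\big[w(s,a)\big(\gamma Q(s',\pi)-Q(s,a)\big)\big],\\
\varepsilon_n&=\frac{C}{1-\gamma}\sqrt{\frac2n\log\frac{2|\mc W|(|\Pi||\mc Q|+5^D)}{\delta}} .
\end{align*}
Accept a pair $(w,\pi)$ if $\max_{Q\in\mc Q}|\hat L(w,\pi,Q)|\le\varepsilon_n$. Let $\hat K$ be the set of $p\in\Delta(\mc X)$ for which some distribution $\lambda$ on accepted pairs satisfies
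\begin{equation}\label{eq:khat}
\ip pg\le\BE_{(w,\pi)\sim\lambda}\,\hat\BE\big[w(s,a)g(\phi(s))\big]+3\varepsilon_n\qquad\text{for all }g\in\mc G\text{ with }g\le1 .
\end{equation}
Offline LUCID solves \eqref{eq:luck} and \eqref{eq:cert} with $\hat K$ in place of $K$. At the start of an episode, it draws a policy from a $\lambda$ that witnesses $\hat d\in\hat K$. If $\hat K$ violates Assumption~\ref{as:reach}, it returns any policy.

\begin{theorem}\label{thm:offline}
Given Assumptions~\ref{as:cone} and~\ref{as:offline}, define $Y_u$ with $K_{\rm cov}$ in place of $K$, setting $Y_u=0$ if $\kappa_u=\infty$. Then offline LUCID satisfies
\[
\BE\,J(\hat\pi)\ \ge\ \BE[Y_U]-\frac{8D}N-7\varepsilon_n-\delta .
\]
If all $p_u\in K_{\rm cov}$, the bound of Theorem~\ref{thm:filter} also holds, with the additional loss $7\varepsilon_n+\delta$.
\end{theorem}

Thus one offline algorithm covers examples, observations and mismatched experts, the three settings of \citet{ma2022}. To match a single user with the imitator's dynamics, only that user's policy must be covered. We do not claim that $\varepsilon_n$ is optimal.

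\section{Lower Bounds}

The following bounds hold for learners that know the MDP, the candidate rewards and $b$.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$.
\begin{enumerate}
\item[(a)] Let $N\ge m\ge1$ and $b\in[0,1]$. There are an MDP with $\dim K=m$ and $2^m$ rewards, lying in a cone of dimension $m+2$, with the following property. For every learner, one of the rewards and a single optimal user $u$ satisfy
\[
J_u-\BE J(\hat\pi)\ge\tfrac1{48}\min\big\{\sqrt{m/N},\ m/(bN)\big\}.
\]
\item[(b)] Let $b=1$, $M\log M\ge24N$ and $\log M\le6N$. There are an MDP and $M$ rewards such that, for every learner, one of the rewards and a population with all $p_u\in K$ satisfy
\[
\BE[J_U]-\BE J(\hat\pi)\ge\tfrac1{30}\sqrt{\log M/N}.
\]
\item[(c)] Let $b=1$, $\mc G=\mathbb R_+^{\mc X}$, $\kappa\ge1$ and $j_1,\dots,j_m\in(0,\gamma]$. There is an MDP with a family of instances in which $J_U$ is uniform on $(j_1,\dots,j_m)$ and every $\kappa_u=\kappa$. For every $N$, every learner has $\BE J(\hat\pi)\le\BE[Y_U]$ on one of them.
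\end{enumerate}
\end{theorem}

Part (a) shows that the rates in \eqref{eq:main}, Theorem~\ref{thm:filter} and Theorem~\ref{thm:finite}(a) are tight up to constants. Part (b) does the same for Theorem~\ref{thm:finite}(b) in the stated range of $M$. So matching a population is as easy as matching one user for linear reward models, and quadratically harder for large finite ones. Part (c) shows that no better benchmark is possible, whatever the distribution of skill.

\section{Related Work}

\para{Example-based control.} Classifier-based methods \citep{fu2018,eysenbach2021} recover the reward when the user's state distribution is that of the agent's data. \citet{eysenbach2021} point out the ambiguity that arises otherwise, and propose the Hellinger objective. \citet{ma2022} obtain their objective from a lower bound on the success probability, and their finite-sample result concerns the dual value function. To our knowledge, Theorem~\ref{thm:main} is the first finite-sample guarantee of matching unknown users from successful outcomes alone.

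\para{Imitating successes.} Cloning the \emph{actions} of successful trajectories improves a policy \citep{dayan1997}, although conditioning on outcomes can mistake luck for skill and need not give an optimal policy \citep{paster2022,brandfonbrener2022}. The closest work is \citet{russo2026}, who identifies the improvement exactly. In a bandit with each arm regarded as a user, his identity gives our benchmark $\BE[J_U]$. That analysis uses observed actions and shared dynamics, and its approximation error scales as the square root of an excess log-loss. We reach the benchmark at rate $D/N$ when actions and users are hidden, and we allow different dynamics.

\para{Sample complexity of imitation.} \citet{syed2007} obtain the rate $\sqrt{\log M/N}$ from unfiltered demonstrations. Our multiplicative-weights rule adapts their game, with a new gain that corrects for selection. Rates of order $1/N$ are known from unfiltered, action-labeled data, in particular for deterministic or optimal experts \citep{rajaraman2020,foster2024,joshi2025}. \citet{sun2019} study unfiltered observations with online interaction.

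\para{Log-optimality and stability.} The duality between \eqref{eq:luck} and maximum likelihood is classical for mixture models \citep{lindsay1983}. The function $\hat g$ is an empirical, restricted version of the log-optimal or num\'eraire variable \citep{bell1988,larsson2025}. Stability and leverage scores have been used to prove $D/N$ rates for exp-concave losses under boundedness conditions \citep{koren2015,agarwal2018}. Lemma~\ref{lem:loo} follows this idea, but controls ratios and so needs no such condition. The proof of \eqref{eq:hp} uses the volume argument for universal portfolios \citep{cover1991,blum1999}.

\section{Conclusion}

We have shown that success examples from unknown users suffice to match their average contributor, at the optimal rate $D/N$. Occupancy matching achieves this once the divergence is taken in the right direction, and the selection of successes then makes learning faster. Our analysis assumes that an outcome is kept with a probability that is affine in its reward. Other kinds of curation, and the optimal amount of offline data, are not settled here.

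\begin{thebibliography}{99}\small
\bibitem[Agarwal and Gonen(2018)]{agarwal2018} N. Agarwal and A. Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268, 2018.
\bibitem[Bell and Cover(1988)]{bell1988} R. Bell and T. Cover. Game-theoretic optimal portfolios. \emph{Management Science}, 1988.
\bibitem[Blum and Kalai(1999)]{blum1999} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 1999.
\bibitem[Brandfonbrener et~al.(2022)]{brandfonbrener2022} D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? \emph{NeurIPS}, 2022.
\bibitem[Cover(1991)]{cover1991} T. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem[Dayan and Hinton(1997)]{dayan1997} P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 1997.
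\bibitem[Eysenbach et~al.(2021)]{eysenbach2021} B. Eysenbach, S. Levine, and R. Salakhutdinov. Replacing rewards with examples: Example-based policy search via recursive classification. \emph{NeurIPS}, 2021.
\bibitem[Foster et~al.(2024)]{foster2024} D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Fu et~al.(2018)]{fu2018} J. Fu, A. Singh, D. Ghosh, L. Yang, and S. Levine. Variational inverse control with events. \emph{NeurIPS}, 2018.
\bibitem[Jiang and Huang(2020)]{jiang2020} N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
\bibitem[Joshi et~al.(2025)]{joshi2025} N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Koren and Levy(2015)]{koren2015} T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. \emph{NeurIPS}, 2015.
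\bibitem[Larsson et~al.(2025)]{larsson2025} M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 2025.
\bibitem[Lindsay(1983)]{lindsay1983} B. Lindsay. The geometry of mixture likelihoods: A general theory. \emph{Annals of Statistics}, 1983.
\bibitem[Ma et~al.(2022)]{ma2022} Y. J. Ma, A. Shen, D. Jayaraman, and O. Bastani. Versatile offline imitation from observations and examples via regularized state-occupancy matching. \emph{ICML}, 2022.
\bibitem[Paster et~al.(2022)]{paster2022} K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. \emph{NeurIPS}, 2022.
\bibitem[Puterman(1994)]{puterman1994} M. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rajaraman et~al.(2020)]{rajaraman2020} N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
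\bibitem[Russo(2026)]{russo2026} D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. \emph{ICML}, 2026.
\bibitem[Sun et~al.(2019)]{sun2019} W. Sun, A. Vemula, B. Boots, and J. A. Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.
\bibitem[Syed and Schapire(2007)]{syed2007} U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem[Uehara et~al.(2020)]{uehara2020} M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Technical Lemmas}

We repeatedly use the following first-order condition. Let $\mc C\subseteq\mathbb R_+^k$ be compact and convex and contain a strictly positive vector. If $c$ maximizes $\sum_{j\in I}\log c_j$ over $\mc C$, then $c_j>0$ for $j\in I$, and
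\begin{equation}\label{eq:foc}
\sum_{j\in I}c'_j/c_j\le|I|\qquad\text{for all }c'\in\mc C .
\end{equation}

\begin{lemma}\label{lem:dom}
If $\ip\nu g\le v(g)$ for all $g\in\mc G$, then a single $d\in K$ satisfies $\ip\nu g\le\ip dg$ for all $g\in\mc G$.
\end{lemma}
\begin{proof}
Let $g$ range over the compact convex set $\{g\in\mc G:g\le1\}$. By the minimax theorem,
\[
\max_{d\in K}\min_g\ip{d-\nu}g=\min_g\big(v(g)-\ip\nu g\big)\ge0 .
\]
Scaling extends the conclusion to all of $\mc G$.
\end{proof}

\begin{lemma}\label{lem:defined}
Problems \eqref{eq:luck} and \eqref{eq:cert} have solutions. If $\mc G=\mathbb R_+^{\mc X}$, the solutions of \eqref{eq:cert} are exactly the maximizers of $\sum_i\log d(X_i)$ over $K$.
\end{lemma}
\begin{proof}
The set $\mc G_1$ is closed and convex, contains $1$, and is bounded by Assumption~\ref{as:reach}. So $\hat g$ exists. Let $\hat\nu$ put mass $1/(N\hat g(X_i))$ at each $X_i$, counted with multiplicity. By \eqref{eq:foc}, $\ip{\hat\nu}g\le1$ on $\mc G_1$, and so $\ip{\hat\nu}g\le v(g)$ on $\mc G$. Lemma~\ref{lem:dom} gives $\hat d$.

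If $\mc G=\mathbb R_+^{\mc X}$, then \eqref{eq:cert} says $\hat d\ge\hat\nu$. Since $\ip{\hat d}{\hat g}\le1=\ip{\hat\nu}{\hat g}$, we have $\hat d=\hat\nu$ at every sampled outcome. Hence, for all $d\in K$,
\[
\frac1N\sum_i\frac{d(X_i)}{\hat d(X_i)}=\sum_{x\text{ sampled}}d(x)\hat g(x)\le1 ,
\]
and $\hat d$ maximizes the likelihood by Jensen's inequality. Conversely, all maximizers agree at the sampled outcomes by strict concavity, so they all dominate $\hat\nu$.
\end{proof}

\begin{lemma}\label{lem:loo}
Let $\mc C\subseteq\mathbb R_+^k$ be as above, with affine dimension at most $D$. Let $c$ maximize $\sum_j\log c_j$ over $\mc C$, and let $c^{(i)}$ maximize $\sum_{j\ne i}\log c_j$. Then $\delta_i=1-c^{(i)}_i/c_i$ lies in $[0,1]$, and $\sum_i\delta_i\le4D$.
\end{lemma}
\begin{proof}
Fix $i$ and put $a_j=c^{(i)}_j/c_j\ge0$. Applying \eqref{eq:foc} to $c$ and to $c^{(i)}$ gives $\sum_ja_j\le k$ and $\sum_{j\ne i}1/a_j\le k-1$. Therefore
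\[
\sum_{j\ne i}\frac{(a_j-1)^2}{a_j}=\sum_{j\ne i}\Big(a_j+\frac1{a_j}-2\Big)\le1-a_i=\delta_i\le1 .
\]
It follows that $\delta_i\ge0$ and that $a_j\le3$ for $j\neq i$. Consequently $\|a-\mathbf1\|_2^2\le3\delta_i+\delta_i^2\le4\delta_i$.

The vector $a-\mathbf 1$ lies in the subspace $\{(y_j/c_j)_j:y\in\operatorname{span}(\mc C-\mc C)\}$. This subspace does not depend on $i$ and has dimension at most $D$. Let $P$ be the orthogonal projection onto it. By Cauchy--Schwarz,
\[
\delta_i^2=\ip{Pe_i}{a-\mathbf1}^2\le P_{ii}\cdot4\delta_i .
\]
Thus $\delta_i\le4P_{ii}$, and $\sum_iP_{ii}=\operatorname{tr}P\le D$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $0\le Y\le\bar y$. Let $\rho\in\mc G$ satisfy $\rho(X)>0$ almost surely. Suppose that $B=\BE[Y]>0$ and
\begin{equation}\label{eq:hyp}
\BE\big[Y^2g(X)/\rho(X)\big]\le B\,v(g)\qquad\text{for all }g\in\mc G .
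\end{equation}
Then the output of LUCID on $X_1,\dots,X_N$ satisfies $\BE\ip{\hat d}\rho\ge B-8\bar yD/N$.
\end{lemma}
\begin{proof}
\emph{Case 1: $D=\dim\mc G$.} Let $g^{(i)}$ solve \eqref{eq:luck} with $X_i$ deleted. Apply Lemma~\ref{lem:loo} to $\mc C=\{(g(X_j))_{j\le N}:g\in\mc G_1\}$, so that $g^{(i)}(X_i)=(1-\delta_i)\hat g(X_i)$. By the AM--GM inequality,
\[
\frac{\rho(X_i)}{\hat g(X_i)}+Y_i^2\,\frac{g^{(i)}(X_i)}{\rho(X_i)}\ \ge\ 2Y_i\sqrt{1-\delta_i}\ \ge\ 2Y_i-2\bar y\delta_i .
\]
Average over $i$. By \eqref{eq:cert}, the first terms average to at most $\ip{\hat d}\rho$. Since $g^{(i)}\in\mc G_1$ is independent of $(X_i,Y_i)$, each second term has expectation at most $B$ by \eqref{eq:hyp}. Hence $\BE\ip{\hat d}\rho+B\ge2B-8\bar yD/N$.

\emph{Case 2: $\mc G=\mathbb R_+^{\mc X}$ and $D\ge\dim K$.} Define $\nu(x)=\BE[Y^2\mathbf1\{X=x\}]/\rho(x)$, reading $0/0$ as $0$ throughout. By \eqref{eq:hyp} and Lemma~\ref{lem:dom}, $\nu\le Bd^+$ for some $d^+\in K$.

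Draw $N+1$ copies of $(X,Y)$. Let $\tilde d$ be the output on all of them, and let $d^{(i)}$ be the output with $X_i$ deleted. These are likelihood maximizers by Lemma~\ref{lem:defined}. So Lemma~\ref{lem:loo} applies to $\mc C=\{(d(X_j))_{j\le N+1}:d\in K\}$, with $d^{(i)}(X_i)=(1-\delta_i)\tilde d(X_i)$. Almost surely $Y_i=0$ whenever $\nu(X_i)=0$, so AM--GM gives
\[
Y_i^2\,\frac{d^{(i)}(X_i)}{\nu(X_i)}+\frac{\nu(X_i)}{\tilde d(X_i)}\ \ge\ 2Y_i-2\bar y\delta_i .
\]
Given the other samples, the first term has expectation $\sum_{x:\nu(x)>0}\rho(x)d^{(i)}(x)\le\ip{d^{(i)}}\rho$. Moreover, $d^{(i)}$ has the same law as $\hat d$. The second terms average to at most $B$, by $\nu\le Bd^+$ and \eqref{eq:foc}. Hence $\BE\ip{\hat d}\rho+B\ge2B-8\bar yD/(N+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

Suppose that $d$ minimizes $\KL(q\|d)$ and that $(p,r)$ explains $q$. On the support of $q$ we have $r=\ip pr\,q/p$. Therefore
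\[
\ip dr/\ip pr\ \ge\ \BE_q[d/p]\ \ge\ \exp\BE_q[\log(d/p)]\ \ge\ 1 .
\]

Conversely, suppose that $d$ has the stated property. Let $d^\circ$ be a minimizer, which is positive on the support of $q$ by Assumption~\ref{as:reach}. For $t\in(0,1]$, put $p_t=(1-t)d+td^\circ$. Let $r_t$ be a small positive multiple of $q/p_t$ on the support of $q$, and zero elsewhere. Then $(p_t,r_t)$ explains $q$, so $\BE_q[d/p_t]\ge1$. It follows that
\[
\frac{\mathrm d}{\mathrm dt}\BE_q[\log p_t]=\BE_q\Big[\frac{d^\circ-d}{p_t}\Big]=\frac{1-\BE_q[d/p_t]}{t}\le0 .
\]
Letting $t\downarrow0$ gives $\BE_q[\log d]\ge\BE_q[\log d^\circ]$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Inequality \eqref{eq:key} gives \eqref{eq:hyp} with $\rho=r$ and $Y=Y_U$. Hence \eqref{eq:main} follows from Lemma~\ref{lem:master}.

For \eqref{eq:hp}, write $Y_i=Y_{u_i}\in(0,1]$. For $g\in\mc G_1$, define
\[
W(g)=\prod_{i=1}^N\Big(1-Y_i+Y_i^2\,\frac{g(X_i)}{r(X_i)}\Big).
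\]
Given the contributors, the factors are independent and nonnegative, and have mean at most $1$ by \eqref{eq:key}. Let $\overline W$ be the average of $W$ under the uniform distribution on the $D$-dimensional convex body $\mc G_1$. By Markov's inequality, $\overline W\le1/\delta$ with probability at least $1-\delta$.

Put $\eta=D/(N+D)$. The set $(1-\eta)\hat g+\eta\mc G_1$ is contained in $\mc G_1$ and has relative volume $\eta^D$. On this set, $W\ge(1-\eta)^NW(\hat g)$. Since $(1-\eta)^{-N}\le e^D$, on the above event
\[
\log W(\hat g)\le D\log(e+eN/D)+\log(1/\delta).
\]
Next, for $z>0$ and $Y\in(0,1]$, concavity of the logarithm gives $\log(1-Y+Yz)\ge Y\log z\ge Y-Y/z$. Taking $z=Y_i\hat g(X_i)/r(X_i)$ and using \eqref{eq:cert},
\[
\log W(\hat g)\ge\sum_i\Big(Y_i-\frac{r(X_i)}{\hat g(X_i)}\Big)\ge\sum_iY_i-NJ(\hat\pi).
\]
The last two displays give \eqref{eq:hp}. \qed

\subsection{Proof of Theorem~\ref{thm:filter}}

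An outcome $x$ is kept with probability $\sigma(x)=1-b+br(x)$. So the data are success examples for the reward $\sigma\in\mc G$, and Theorem~\ref{thm:main} gives $\BE\ip{\hat d}\sigma\ge\BE\ip{p_U}\sigma-8D/N$. If $b>0$, subtracting $1-b$ and dividing by $b$ gives the error bound $8D/(bN)$.

For the other bound, put $t=4\sqrt{D/N}$. It is trivial if $t>1/2$, and it follows from the first bound if $t\le b$. So assume $b<t\le1/2$, and let $\rho=1-t+tr\in\mc G$. Then $1/2\le\rho\le\sigma\le1$ and $\sigma-\rho\le t$, which implies $(\sqrt\sigma-\sqrt\rho)^2\le t^2/2$. Define
\[
Z_u=\ip{p_u}\sigma,\qquad c_u=\ip{p_u}{\sqrt{\rho\sigma}},\qquad Y=c_U\sqrt{\rho(X)/\sigma(X)}\ \le1 .
\]
Given $U=u$, the outcome $X$ has law $p_u\sigma/Z_u$. Hence
\[
\BE[Y\mid u]=\frac{c_u^2}{Z_u},\qquad
\BE\Big[Y^2\frac{g(X)}{\rho(X)}\,\Big|\,u\Big]=\frac{c_u^2}{Z_u}\ip{p_u}g\le\frac{c_u^2}{Z_u}v(g),
\]
so \eqref{eq:hyp} holds. Moreover,
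\[
c_u^2/Z_u\ge2c_u-Z_u=\ip{p_u}\rho-\ip{p_u}{(\sqrt\sigma-\sqrt\rho)^2}\ge\ip{p_u}\rho-t^2/2 .
\]
Since $8D/N=t^2/2$, Lemma~\ref{lem:master} gives $\BE\ip{\hat d}\rho\ge\BE\ip{p_U}\rho-t^2$. Subtracting $1-t$ and dividing by $t$ yields $\BE J(\hat\pi)\ge\BE[J_U]-t$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Inequality \eqref{eq:key} does not require $r\in\mc G$. Taking $g=1$ in Definition~\ref{def:skill} shows that $Y_u\le1$ also remains true.

(a) Let $\nu=p_u\mathbf1\{r>0\}/\kappa_u$ and $m_f=\BE[f(X)/r(X)]$, so that $\ip\nu f=Y_um_f$. By Lemma~\ref{lem:dom}, some $d\in K$ has $\ip df\ge Y_um_f$ for all $f\in\mc R$. If $m_f=0$, then $c(f)=0$ almost surely and the rule ignores $f$. For the remaining $f$, the variable
\[
W_f=\prod_i\frac{f(X_i)}{m_f\,r(X_i)}=\Big(\frac{c(f)}{m_f\,c(r)}\Big)^N
\]
has mean $1$. Since $c(r')\ge c(r)>0$, the optimality of $\hat d$ gives
\[
\ip{\hat d}{r'}\ \ge\ c(r)\min_{f:\,c(f)>0}\frac{Y_um_f}{c(f)}\ \ge\ Y_u\Big(\sum_fW_f\Big)^{-1/N}.
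\]
By Jensen's inequality, the right side has mean at least $Y_uM^{-1/N}\ge Y_u(1-\log M/N)$. Finally, $J(\hat\pi)\ge\ip{\hat d}{r'}-\varepsilon$.

(b) The gains $G_i(f)$ lie in $[-1,2]$. Their average under the weights of round $i$ is at most $v(g_i)-\ip{d_i}{g_i}=0$. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{9\eta^2/8}$ in each round. Comparing it with the weight of $r'$,
\[
\sum_iG_i(r')\le\frac{\log M}\eta+\frac{9\eta N}8\le3\sqrt{N\log M}.
\]
Put $z_i=v(g_i)r(X_i)/g_i(X_i)>0$ and $Y_i=Y_{U_i}\le1$. Both $z_i$ and $2$ are at least $2Y_i-Y_i^2/z_i$. Since $g_i$ is independent of $(U_i,X_i)$, inequality \eqref{eq:key} gives $\BE[Y_i^2/z_i]\le\BE[Y_U]$. Hence $\BE\min\{2,z_i\}\ge\BE[Y_U]$. Using $r\le r'\le r+\varepsilon$, we obtain
\[
\BE\,G_i(r')\ge\BE[Y_U]-\BE\ip{d_i}r-\varepsilon .
\]
Averaging over $i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}

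Let $L=\BE\hat L$, and write $wg$ for $w(s,a)g(\phi(s))$. The sup-norm unit ball of $\operatorname{span}\mc G$ has a $\frac12$-net of size at most $5^D$. The norm of a linear functional is at most twice its largest absolute value on this net. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
|\hat L(w,\pi,Q)-L(w,\pi,Q)|\le\varepsilon_n,\qquad|\hat\BE[wg]-\BE_{d^O}[wg]|\le2\varepsilon_n
\]
for all $w,\pi,Q$ and all $g\in\mc G$ with $g\le1$. Fix offline data in this event.

If $\pi$ is covered by $w$, the flow equation gives $L(w,\pi,Q)=0$ for every $Q$, so $(w,\pi)$ is accepted. Hence every $p\in K_{\rm cov}$ satisfies \eqref{eq:khat} with $\varepsilon_n$ to spare. Thus the compact convex set $\hat K$ contains $K_{\rm cov}$. It also contains the mixture of any such $p$ with weight $\min\{\varepsilon_n,1\}$ on the uniform distribution, so it satisfies Assumption~\ref{as:reach}.

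Enlarging $K_{\rm cov}$ to $\hat K$ can only increase the transferable skills, which remain at most $1$. The examples are independent of the offline data, so Theorem~\ref{thm:main} applied to $\hat K$ gives $\BE\ip{\hat d}r\ge\BE[Y_U]-8D/N$. If all $p_u\in K_{\rm cov}$, Theorem~\ref{thm:filter} applies to $\hat K$ as well.

Finally, the Bellman equation gives $L(w,\pi,Q^\pi)=J(\pi)-\BE_{d^O}[wr]$. For an accepted pair, it follows that
\[
J(\pi)\ge\BE_{d^O}[wr]-2\varepsilon_n\ge\hat\BE[wr]-4\varepsilon_n .
\]
Averaging over $\lambda$ and using \eqref{eq:khat} with $g=r$ gives $J(\hat\pi)\ge\ip{\hat d}r-7\varepsilon_n$. The complementary event costs at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In all three parts, $\phi$ is the identity.

(a) Put $\theta=\max\{b,\sqrt{m/N}\}\le1$ and $\eta=m/(12N\theta^2)\le1/12$. The MDP starts in each context $i\in[m]$ with probability $\eta/(\gamma m)$, and otherwise in an absorbing state $o$. In context $i$, action $a\in\{\pm1\}$ leads to the absorbing state $(i,y)$ with probability $(1+\theta ay)/2$, for $y\in\{\pm1\}$. So the two states $(i,\pm1)$ have total occupancy $\eta/m$, and $\dim K=m$.

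For $\omega\in\{\pm1\}^m$, let $r_\omega=0$ at the states $(i,-\omega_i)$, and $r_\omega=1$ elsewhere. These rewards lie in the span of $1$, the indicator of $\{o\}\cup[m]$, and the $m$ functions $\mathbf1_{(i,1)}-\mathbf1_{(i,-1)}$. The user plays $\omega_i$ in context $i$, which is optimal. A policy's loss relative to the user is $\frac{\eta\theta}m\sum_i\Pr(a\ne\omega_i\mid i)$.

An attempt is kept with probability $Z=1-b\eta(1-\theta)/2\ge3/4$, whatever $\omega$ is. Flipping $\omega_i$ changes the law of a kept outcome only by exchanging the two masses
\[
\frac{\eta(1+\theta)}{2mZ}\qquad\text{and}\qquad\frac{\eta(1-\theta)(1-b)}{2mZ}.
\]
Since $b\le\theta$, we have $0\le\sqrt{1+\theta}-\sqrt{(1-\theta)(1-b)}\le3\theta/2$. So the two laws $P,P'$ satisfy
\[
\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2\le\frac{3\eta\theta^2}m=\frac1{4N}.
\]
This squared Hellinger distance is subadditive over products and bounds the squared total variation distance. Hence the $N$-sample laws are within total variation $1/2$. For uniform $\omega$, every learner therefore plays $a\ne\omega_i$ in context $i$ with probability at least $1/4$. Its average loss is at least $\eta\theta/4=m/(48N\theta)$, as claimed.

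(b) From a single initial state, action $(i,y)\in[M]\times\{\pm1\}$ leads to an absorbing state that is uniform on $\{x\in\{\pm1\}^M:x_i=y\}$. Let $r_i(x)=(2+x_i)/3$, with $r_i=0$ at the initial state. Put $h=\sqrt{\log M/(6N)}\le1$.

In instance $i$, the reward is $r_i$ and the two users play $(i,1)$ and $(i,-1)$. Choose their population weights so that user $(i,y)$ is the contributor with probability $(1+hy)/2$. Then $\BE[J_U]=\gamma(2+h)/3$. The reward is constant on the absorbing states that a given user reaches, so an example has law $(1+hx_i)2^{-M}$.

Let $\lambda_i$ be the probability, given the sample, that the learner plays $(i,1)$. Then $\sum_i\lambda_i\le1$, and its expected value in instance $i$ is at most $\gamma(2+\BE_i\lambda_i)/3$. Let $\BE_0$ refer to uniformly distributed examples, and let $\Lambda_i$ be the likelihood ratio of instance $i$ with respect to them. Then $\BE_0\Lambda_i^4=(1+6h^2+h^4)^N\le e^{6Nh^2}=M$, and so
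\[
\frac1M\sum_i\BE_i\lambda_i\le\frac1M\BE_0\max_i\Lambda_i\le\frac1M\Big(\sum_i\BE_0\Lambda_i^4\Big)^{1/4}\le M^{-1/2}\le\frac h2 .
\]
The last step uses $M\log M\ge24N$. In some instance the loss is thus at least $\gamma h/6\ge\frac1{30}\sqrt{\log M/N}$.

(c) From a single initial state, the imitator's action $k\in[m]$ reaches the absorbing state $k$ with probability $1/\kappa$. Otherwise it reaches an absorbing failure state, which is omitted if $\kappa=1$. User $k$ reaches state $k$ with certainty. For a permutation $\tau$ of $[m]$, let $r(k)=j_{\tau(k)}/\gamma$, with $r=0$ elsewhere. Then $J_k=j_{\tau(k)}$ and $\kappa_k=\kappa$.

Give user $k$ a population weight proportional to $1/J_k$. Both the contributor and the example are then uniform on $[m]$, for every $\tau$. So the learner's output has the same law in all instances. Its value, averaged over $\tau$, is $\frac1{\kappa m}\sum_kj_k=\BE[Y_U]$. \qed

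\end{document}
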